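# How Many Measurements Does Variable Selection Need Under Adaptive Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparse linear regression, one observes $y=X\beta+\xi$ for an $n\times p$ design $X$ and seeks the support of the $k$-sparse vector $\beta$. Standard guarantees measure the noise by $\|X^T\xi\|_\infty$ and allow the signal and noise to depend on the design. In this *adaptive* model, Chen, Li, Tian, and Zhu (2026) showed that exact selection from a Gaussian design needs $\Omega(k^2)$ measurements. They conjectured that the right answer is $\Theta(k^2\log(p/k))$.

We prove this conjecture, and we show that no design escapes the quadratic cost. For *every* design with normalized columns and *every* estimator, exact selection requires $n=\Omega(\min\{p,\,k^2\log p/\log k\})$. Selection with $r$ errors requires $n=\Omega(\min\{p,\,k^2/(r+1)\})$, for all $r$ up to a small constant times $k$. The first bound is optimal up to a constant when $p$ is polynomial in $k$, and the second is optimal up to one logarithm. As a consequence, the Lasso and orthogonal matching pursuit select order $k^2/n$ false variables on some noiseless signal, for every design with $p\ge 2n$ that meets their usual conditions.

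The main tool is a sparsification theorem. Any combination of the columns can be replaced by a $k$-sparse one while changing every correlation with a column by $O(1/k)$, relative to its $\ell_1$ norm, and nearly preserving a prescribed set of coefficients. The proof uses the Borsuk–Ulam theorem and loses no logarithmic factor.

## 1 Introduction

Much of the theory of sparse regression follows one pattern. One first bounds $\|X^T\xi\|_\infty$, the largest correlation between the noise and a column of the design. One then proves a deterministic guarantee for all sparse signals and all noise vectors obeying this bound. The Dantzig selector and the Lasso are analyzed in this way (Candès and Tao, 2007; Bickel et al., 2009), and $O(k\log(p/k))$ measurements suffice for their $\ell_2$ guarantees. Since these guarantees are deterministic, they remain valid when the signal and noise are chosen after the design.

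Often the goal is to learn *which* variables matter. Chen et al. (2026) found that this task behaves differently. Suppose that every nonzero coefficient exceeds the noise level by a large constant factor. If the signal and noise are independent of a Gaussian design, about $k\log p$ measurements identify the support. If they may depend on it, order $k^2$ are needed.

Their result leaves open a logarithmic gap, which they conjecture is closed by a better lower bound. It also concerns only exact selection from designs with i.i.d. entries. The quadratic cost might therefore be a defect of random designs, or it might be the price of getting the last few variables right. We address the following question.

> (\*) With the best design and the best estimator, how many variables must be misselected from $n$ measurements?

We show that the answer is $k^2/n$, up to a logarithmic factor.

### 1.1 Mathematical Framework

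Throughout, $2\le k\le p/2$ and $A\ge1$. The letters $c,C$ denote positive absolute constants that may differ between statements. For $I\subseteq[p]$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. The number of nonzero entries of $v$ is $\|v\|_0$.

**Designs.** A design is a matrix $X\in\mathbb R^{n\times p}$ with columns $x_1,\dots,x_p$ and Gram matrix $G=X^TX$. It is **normalized** if $\|x_j\|_2\le1$ for all $j$, which only fixes the scale. It is **Gaussian** if its entries are independent $N(0,1/n)$ variables.

**Instances.** An **instance** with signal strength $A$ is a pair $(\beta,\xi)$ such that
$$\|\beta\|_0\le k,\qquad \|X^T\xi\|_\infty\le1,\qquad |\beta_j|>A\ \text{ for all } j\in\operatorname{supp}\beta .$$
The estimator sees $X$ and $y=X\beta+\xi$.

**Selection error.** The minimax number of misselected variables is
$$\operatorname{err}(X,k,A)=\min_{\hat S}\ \max_{(\beta,\xi)}\ \big|\hat S(X\beta+\xi)\,\triangle\,\operatorname{supp}\beta\big|.$$
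The maximum is over instances. The minimum is over all maps $\hat S$ from $\mathbb R^n$ to subsets of $[p]$, with no computational restriction. Exact selection means $\operatorname{err}(X,k,A)=0$.

Question (\*) now has two forms.

- **Q1.** (Gaussian designs.) How large is $\operatorname{err}(X,k,A)$ when $X$ is Gaussian?
- **Q2.** (Arbitrary designs.) How small can $\operatorname{err}(X,k,A)$ be for a normalized $X$?

### 1.2 Results

**Past Results: Exact Selection from Random Designs.** The closest earlier result treats the case of zero errors in Q1.

**Theorem 1** (Chen et al., 2026; informal). *Let $X$ be Gaussian with $n=\Omega(k\log p)$, and let $A$ be a large constant. Exact selection is possible with high probability if $n\ge Ck^2\log(p/k)$. No algorithm achieves it with probability above $1/2$ if $n=o(k^2)$. The same holds for estimating $\beta$ to $\ell_\infty$ error $O(\|X^T\xi\|_\infty)$.*

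They conjecture that the lower bound extends to all $n=o(k^2\log(p/k))$.

For arbitrary designs, quadratic barriers are known for guarantees that must also cover *approximately* sparse signals (Juditsky and Nemirovski, 2011; Nelson et al., 2014). There, a dense vector in the kernel of $X$ is already an obstruction. Our signals are exactly sparse. When every $2k$ columns are linearly independent, no nonzero kernel vector is the difference of two signals, so those arguments do not apply.

**Our Results: Any Design and Any Number of Errors.** We start with a simple upper bound, which serves as the benchmark.

**Theorem 2** (Upper Bound). *Let $X$ be Gaussian, with $n\ge Ck\log(p/k)$, and let $A\ge4$. With probability at least $0.9$,*
$$\operatorname{err}(X,k,A)\le C\,\frac{k^2\log(p/k)}{A^2n}.$$

Our main theorem shows that no design improves on this by more than the logarithm.

**Theorem 3** (Lower Bound for Every Design). *Let $X$ be any normalized design.*

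*(a) If $p\ge2n$, then*
$$\operatorname{err}(X,k,A)\ge\left\lfloor c\min\left\{\frac{k^2}{A^2n},\ \frac kA\right\}\right\rfloor .$$

*(b) If $k\ge CA$ and $\operatorname{err}(X,k,A)=0$, then*
$$n\ge c\min\left\{p,\ \frac{k^2}{A^2}\cdot\frac{\log p}{\log(k/A)}\right\}.$$

Some relation between $p$ and $n$ is needed in (a), since the identity design makes no errors when $A\ge2$. For Gaussian designs, the logarithm in Theorem 2 is necessary as well.

**Theorem 4** (Lower Bound for Gaussian Designs). *Let $X$ be Gaussian. With probability at least $0.9$,*
$$\operatorname{err}(X,k,A)\ge\left\lfloor c\,\frac{k^2\log(p/k)}{A^2(n+k\log p)}\right\rfloor .$$

Theorems 2 and 4 answer Q1 up to constants and rounding whenever $n\ge Ck\log p$ and $A\ge4$. The conjecture of Chen et al. follows from the proof of Theorem 4 (Corollary 17). For exact selection, we can also determine how many measurements the best design needs.

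**Corollary 5.** *Fix $A\ge4$ and an integer $b\ge2$, and let $p\le k^b$. The least $n$ for which some normalized design allows exact selection is $\Theta_{A,b}(\min\{p,k^2\})$.*

**Further results.** Section 5 removes the noise. Any procedure that satisfies the usual deterministic error bound must make false discoveries on some noiseless signal (Theorem 18). This gives lower bounds of order $k^2/n$ on the false positives of the Lasso and on the extra iterations of orthogonal matching pursuit (Corollary 19).

### 1.3 Intuition and Proof Techniques

Call $v\in\mathbb R^p$ **hidden** if $\|Gv\|_\infty\le1$. In that case $Xv$ is an admissible noise vector, so the signals $\beta$ and $\beta+v$ can produce the same observation. Selection is hard when some sparse hidden vector has many large entries.

**Upper bound sketch.** If $G$ acts on sparse vectors as the identity up to error $\delta$, then a sparse hidden vector is within $\ell_2$ distance $O(\delta\sqrt k)$ of the unit cube. So it has $O(\delta^2k/A^2)$ entries larger than $A$. For Gaussian designs, $\delta^2$ is about $k\log(p/k)/n$.

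**Initial attempt at lower bound.** Kernel vectors are hidden at every scale. When $p\ge2n$, a trace argument gives a kernel vector $u$ with $R$ entries of size about $\|u\|_1/\sqrt{Rn}$. But $u$ is dense, and we need to make it sparse.

Sampling $k$ coordinates changes $Gu$ by up to about $\|u\|_1/\sqrt k$, which proves nothing beyond $n=\Omega(k)$. Discrepancy-based halving, as used for kernel coresets (Phillips and Tai, 2020), gives an error of order $\|u\|_1\sqrt{\log p}/k$. This costs a factor $\log p$ in the final bound, which would cancel the dependence on $p$ in Theorem 3(b).

Alternatively, we can repair each large correlation by adding a multiple of the offending column. This reaches error $O(\|u\|_1/k)$. However, the repairs may fall on the $R$ large entries and erase them.

**Lower bound sketch.** We choose which coordinates to drop so that the repair never touches those entries. Dropping coordinates is encoded by a vector $\chi$ of signs. We define the repair by a convex program, which makes it a continuous odd function of $\chi$. Asking it to vanish on $R$ given coordinates is then a system of $R$ odd equations. The Borsuk–Ulam theorem solves such a system with a $\chi$ that has few fractional entries.

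Iterating gives a sparse vector plus a repair with smaller $\ell_1$ norm, and we recurse on the repair. The result is a sparse hidden vector with order $R$ entries of size about $k/\sqrt{Rn}$, which proves (a).

For (b), we read the same reduction backwards. If exact selection is possible, then no kernel vector has an entry much larger than $\|u\|_1/k$. By duality, some matrix of rank at most $n$ is entrywise $O(1/k)$-close to the identity, and a rank bound of Alon (2003) applies.

### 1.4 Contributions: Implications for Sparse Regression

The gap between estimation and selection belongs to the adaptive model itself. It persists for algebraic, expander-based, and learned designs, and for estimators with unlimited computation. It also closes only gradually: tolerating $r$ errors saves a factor of about $r$ in measurements.

The choice of design does matter at the logarithmic scale. When $k^2\le p\le k^{O(1)}$, exact selection takes $\Theta(k^2\log k)$ Gaussian measurements but only $\Theta(k^2)$ well-chosen ones.

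## 2 Upper Bound Proof

Let $\delta_s$ be the restricted isometry constant of $X$, that is, the largest value of $\|G_{TT}-\mathrm{Id}\|_{\rm op}$ over sets $T$ with $|T|\le s$. Part (ii) below is the familiar coherence argument; see Lounici (2008) for its version for the Lasso.

**Lemma 6.** *Let $A\ge4$.*

*(i) If $\delta_{2k}\le1/2$, then $\operatorname{err}(X,k,A)\le128\,\delta_{2k}^2\,k/A^2$.*

*(ii) If $G_{jj}=1$ for all $j$ and $|G_{ij}|\le1/(4k)$ for all $i\ne j$, then $\operatorname{err}(X,k,A)=0$.*

*Proof.* Given $y$, choose any instance $(\beta',\xi')$ that produces $y$, and output $\operatorname{supp}\beta'$. Let $v=\beta-\beta'$ and $T=\operatorname{supp}v$. Then $|T|\le2k$ and $\|Gv\|_\infty\le2$. Every misselected $j$ has $|v_j|>A$.

For (i), we have $\|v\|_2\le2\|(Gv)_T\|_2\le4\sqrt{2k}$, and so
$$\|v-(Gv)_T\|_2^2\le32\,\delta_{2k}^2\,k .$$
Each misselected coordinate contributes at least $(A-2)^2\ge A^2/4$ to the left side.

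For (ii), consider the largest coordinate of $v$. It gives $\|Gv\|_\infty\ge(1-\frac{2k}{4k})\|v\|_\infty$. Hence $\|v\|_\infty\le4\le A$, and nothing is misselected. ∎

**Proof of Theorem 2.** When $n\ge Ck\log(p/k)$, a Gaussian design has $\delta_{2k}^2\le C'k\log(p/k)/n\le1/4$ with probability at least $0.9$, for an absolute constant $C'$ (Foucart and Rauhut, 2013, Theorem 9.2). Apply Lemma 6(i). ∎

## 3 Lower Bound Proof

This section proves Theorem 3 and Corollary 5.

**Preliminary observations.** We first record why hidden vectors force errors.

**Lemma 7.** *If some $k$-sparse hidden vector has at least $R$ entries of magnitude greater than $A$, then $\operatorname{err}(X,k,A)\ge R/2$.*

*Proof.* Let $v$ be the vector and $I$ a set of $R$ such entries. Put $\beta_j=A+1+|v_j|$ for $j\in\operatorname{supp}v\setminus I$, and $\beta_j=0$ otherwise. Then $(\beta,Xv)$ and $(\beta+v,0)$ are instances with the same observation. Their supports differ in $R$ places, so any output is at distance at least $R/2$ from one of them. ∎

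For the rest of the section, $X$ is normalized. The main step is the following theorem.

**Theorem 8** (Sparsification). *Let $u\in\mathbb R^p$ be nonzero, let $I\subseteq[p]$ have size $R\ge1$, and let $t\ge R$ be real. Put $\lambda=\|u\|_1/t$. There is a vector $w$ with*
$$\|w\|_0\le35t,\qquad \|G(u-w)\|_\infty\le2^{16}\lambda,\qquad \|(u-w)_I\|_1\le32R\lambda .$$

The set $I$ and its size $R$ are fixed until the end of the proof.

**An odd repair map.** Any vector of small Euclidean norm can be made nearly uncorrelated with all the columns, at a small $\ell_1$ cost.

**Lemma 9.** *For every $\tau>0$ there is a continuous odd map $f_\tau:\mathbb R^n\to\mathbb R^p$ such that, for all $e\in\mathbb R^n$,*
$$\|X^T(e-Xf_\tau(e))\|_\infty\le2\tau,\qquad \|f_\tau(e)\|_1\le\frac{\|e\|_2^2}{2\tau}.$$

*Proof.* Let $\phi(z)=|z|+\sqrt{1+z^2}-1$. This function is even, strictly convex, and $2$-Lipschitz, with $\phi(0)=0$ and $\phi(z)\ge|z|$. Define $f_\tau(e)$ as the unique minimizer over $f\in\mathbb R^p$ of
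$$\tfrac12\|e-Xf\|_2^2+\tau\sum_j\phi(f_j).$$
The optimality conditions give the first bound. Comparing with $f=0$ gives the second. Oddness follows from uniqueness.

For continuity, let $e_i\to e$. The vectors $f_\tau(e_i)$ are bounded, and each of their limit points minimizes the objective for $e$. So they converge to $f_\tau(e)$. ∎

**Solving odd equations with signs.** The Borsuk–Ulam theorem says that every continuous odd map from the unit sphere $S^m\subset\mathbb R^{m+1}$ to $\mathbb R^m$ has a zero. We combine it with the interval construction used by Hobby and Rice (1965) and Alon and West (1986).

**Lemma 10.** *Every continuous odd map $F:[-1,1]^a\to\mathbb R^m$ has a zero with at most $m$ coordinates in the open interval $(-1,1)$.*

*Proof.* Given $z=(z_0,\dots,z_m)\in S^m$, cut $[0,a]$ into consecutive intervals of lengths $az_0^2,\dots,az_m^2$. Consider the function equal to $\operatorname{sign}(z_i)$ on the interval belonging to $z_i$. Let $\chi_l(z)$ be its integral over $[l-1,l]$.

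The map $\chi:S^m\to[-1,1]^a$ is odd. It is continuous because the sign of an interval changes only when its length is zero. There are at most $m$ cuts, so all but at most $m$ coordinates of $\chi(z)$ equal $\pm1$. Apply the Borsuk–Ulam theorem to $F\circ\chi$. ∎

**Shrinking the support.** We can now remove a constant fraction of the support, with a repair that avoids $I$.

**Lemma 11.** *Suppose $u_I=0$, $\|u\|_1\le L$, and $\|u\|_0=s\ge16R$. For every $\tau>0$ there are vectors $u'$ and $f$, both zero on $I$, such that*
$$\|u'\|_0\le\tfrac78s,\qquad \|u'\|_1\le L,\qquad \|f\|_1\le\frac{8L^2}{s\tau},\qquad \|G(u-u'-f)\|_\infty\le2\tau .$$

*Proof.* Let $T$ index the $a=\lceil s/2\rceil$ nonzero entries of $u$ that are smallest in magnitude. Each has magnitude at most $2L/s$. Let $M$ be the $n\times a$ matrix with columns $u_lx_l$ for $l\in T$. Then $\operatorname{tr}(M^TM)\le4aL^2/s^2$.

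Let $b=\lfloor a/4\rfloor$, and let $q_1,\dots,q_b$ be orthonormal eigenvectors of $M^TM$ for its $b$ largest eigenvalues. Every remaining eigenvalue is at most $\operatorname{tr}(M^TM)/(b+1)\le16L^2/s^2$. Hence every $\chi\in[-1,1]^T$ orthogonal to $q_1,\dots,q_b$ satisfies
$$\|M\chi\|_2^2\le16L^2/s. \tag{1}$$

Consider the continuous odd map
$$F(\chi)=\Big(\langle q_1,\chi\rangle,\dots,\langle q_b,\chi\rangle,\ \ \sum_{l\in T}|u_l|\chi_l,\ \ \big(f_\tau(M\chi)_i\big)_{i\in I}\Big).$$
It has $b+1+R\le a/2$ components, since $a\ge8R$. By Lemma 10, it has a zero $\chi$ with at least $a/2$ coordinates equal to $\pm1$. The vector $-\chi$ is also a zero, so we may assume that at least $a/4\ge s/8$ coordinates equal $1$.

Set $u'_l=u_l(1-\chi_l)$ for $l\in T$ and $u'_l=u_l$ otherwise. Set $f=f_\tau(M\chi)$. At least $s/8$ entries have been removed from the support, and $u'_I=0$. Because $F(\chi)=0$, we have $f_I=0$ and
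$$\|u'\|_1=\|u\|_1-\sum_{l\in T}|u_l|\chi_l=\|u\|_1 .$$
Finally, $X(u-u')=M\chi$. The last two bounds therefore follow from Lemma 9 and (1). ∎

**Lemma 12.** *Suppose $u_I=0$, $\|u\|_1\le L$ with $L>0$, and $t\ge16R$. There are vectors $w$ and $f$, both zero on $I$, such that*
$$\|w\|_0\le t,\qquad \|f\|_1\le L/4,\qquad \|G(u-w-f)\|_\infty\le2^{14}L/t .$$

*Proof.* Start from $u$. While the current vector has support size $s>t$, apply Lemma 11 with $\tau=512L/\sqrt{st}$ and continue with $u'$. Let $w$ be the final vector and $f$ the sum of the repairs.

The support sizes $s_j$ at which the lemma is applied all exceed $t$, and each is at most $7/8$ times the previous one. Therefore
$$\sum_js_j^{-1/2}\le\frac{t^{-1/2}}{1-\sqrt{7/8}}\le\frac{16}{\sqrt t}.$$
Summing the bounds of Lemma 11 gives
$$\|f\|_1\le\sum_j\frac{8L\sqrt t}{512\sqrt{s_j}}\le\frac L4,\qquad \|G(u-w-f)\|_\infty\le\sum_j\frac{1024L}{\sqrt{s_jt}}\le\frac{2^{14}L}{t}.\qquad\blacksquare$$

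**Proof of Theorem 8.** The repair in Lemma 12 need not be sparse, so we recurse on it. Let $L_j=\|u\|_1/4^j$ and $t_j=t/2^j$. Let $J\ge0$ be the first index with $t_J<16R$.

Start from $u^{(0)}=u-u_I$. For $0\le j<J$, apply Lemma 12 to $u^{(j)}$ with parameters $L_j$ and $t_j$. Call the sparse part $w^{(j)}$ and the repair $u^{(j+1)}$, so that $\|u^{(j+1)}\|_1\le L_{j+1}$. Round $j$ has error at most $2^{14}\lambda/2^j$. Writing $g=u^{(J)}$, we obtain
$$\Big\|G\Big(u-u_I-\sum_jw^{(j)}-g\Big)\Big\|_\infty\le2^{15}\lambda,\qquad \sum_j\|w^{(j)}\|_0\le2t. \tag{2}$$

Put $m=16R$. The remainder satisfies $\|g\|_1\le L_J\le\lambda t_J<m\lambda$, so it is small enough to sparsify without protecting $I$. If $g=0$, take $g'=0$. Otherwise, use Maurey's sampling argument (Pisier, 1981). Average $m$ independent copies of the random vector that equals $\|g\|_1\operatorname{sign}(g_l)e_l$ with probability $|g_l|/\|g\|_1$. The average $g'$ is $m$-sparse, has $\|g'\|_1\le m\lambda$, and satisfies
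$$\mathbb E\|X(g-g')\|_2^2\le\|g\|_1^2/m\le m\lambda^2 .$$
Fix an outcome with $\|X(g-g')\|_2^2\le m\lambda^2$.

While some $l$ has $|\langle x_l,X(g-g')\rangle|>\lambda$, change $g'_l$ by $\lambda$ in the direction of that correlation. Each change lowers $\|X(g-g')\|_2^2$ by more than $2\lambda^2-\lambda^2=\lambda^2$, so there are at most $m$ changes. At the end,
$$\|g'\|_0\le32R,\qquad \|g'\|_1\le32R\lambda,\qquad \|G(g-g')\|_\infty\le\lambda. \tag{3}$$

Take $w=u_I+\sum_jw^{(j)}+g'$. By (2) and (3), it has at most $2t+33R\le35t$ nonzero entries, and $\|G(u-w)\|_\infty\le2^{16}\lambda$. Every $w^{(j)}$ vanishes on $I$, so $(w-u)_I=g'_I$. This gives the last bound. ∎

**From kernel vectors to hidden vectors.** Let $C_1=35\cdot2^{17}$.

**Corollary 13.** *Suppose that a nonzero $u\in\ker X$ has $R\ge1$ entries of magnitude at least $(C_1A/k)\|u\|_1$. Then some $k$-sparse hidden vector has more than $R/2$ entries of magnitude greater than $A$.*

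*Proof.* Let $I$ index these entries. Summing them shows that $R\le k/(C_1A)\le k/35$. Apply Theorem 8 with $t=k/35$, and put $v=w/(2^{16}\lambda)$. This vector is $k$-sparse, and it is hidden because $Gu=0$.

Each $i\in I$ has $|u_i|\ge2^{17}A\lambda$. Fewer than $R/2$ of these indices have $|u_i-w_i|>64\lambda$. The others satisfy $|v_i|\ge2A-2^{-10}>A$. ∎

**Finding kernel vectors with many large entries.** The next lemma is a trace argument of the kind used for approximately sparse signals by Nelson et al. (2014).

**Lemma 14.** *Let $d$ and $R$ be integers with $\operatorname{rank}X\le d\le p/2$ and $1\le R\le d/4$. Some nonzero $u\in\ker X$ has $R$ entries of magnitude at least $\|u\|_1/(8\sqrt{Rd})$.*

*Proof.* Keep only the first $2d$ columns, and let $\Pi$ be the orthogonal projection of $\mathbb R^{2d}$ onto their kernel. Its trace is at least $d$ and its diagonal entries lie in $[0,1]$. So at least $d/2$ diagonal entries are at least $1/4$. Choose a set $J$ of $2R$ such indices.

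Let $\sigma$ have independent uniform signs on $J$ and zeros elsewhere, and put $u=\Pi\sigma$. Always
$$\|u\|_1\le\sqrt{2d}\,\|\sigma\|_2=2\sqrt{Rd}.$$
For $i\in J$, we have $\sigma_iu_i=\Pi_{ii}+\sigma_i\sum_{j\ne i}\Pi_{ij}\sigma_j$. The second term is symmetrically distributed, so $|u_i|\ge1/4$ with probability at least $1/2$. Hence some choice of $\sigma$ gives at least $R$ entries of magnitude at least $1/4$. ∎

**Proposition 15.** *If $p\ge2n$ and $r$ is an integer with $1\le r\le c\min\{k^2/(A^2n),\,k/A\}$, then some $k$-sparse hidden vector has at least $2r$ entries of magnitude greater than $A$.*

*Proof.* Take $c=1/(256C_1^2)$, $R=4r$, and $d=\max\{n,16r\}$. Then $d\le p/2$ and $R\le d/4$. Also $rd\le ck^2/A^2$, which gives $8\sqrt{Rd}\le k/(C_1A)$. So the vector from Lemma 14 satisfies the hypothesis of Corollary 13. ∎

Theorem 3(a) follows from Proposition 15 and Lemma 7.

**Exact selection and near-identity matrices.** For part (b), we use the following rank bound.

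**Lemma 16** (Alon, 2003, Theorem 9.3). *Let $1/\sqrt p\le\eta<1/2$. A real $p\times p$ matrix with ones on the diagonal and all other entries at most $\eta$ in magnitude has rank at least $c\log p/(\eta^2\log(1/\eta))$.*

We apply it to the row-rescaled product of a linear decoder and the design, as Garg et al. (2026) do for linear decoding. Our estimator is arbitrary, so we must first show that such a decoder exists.

**Proof of Theorem 3(b).** Let $\epsilon=C_1A/k$. We have $\epsilon<1/4$ when the constant in $k\ge CA$ is large enough. Since $\operatorname{err}(X,k,A)=0$, Lemma 7 and Corollary 13 with $R=1$ give
$$\|u\|_\infty\le\epsilon\|u\|_1\qquad\text{for all }u\in\ker X .$$

Fix $i\in[p]$. By the Hahn–Banach theorem, the functional $u\mapsto u_i$ on $\ker X$ is represented by a vector $h_i\in\mathbb R^p$ with $\|h_i\|_\infty\le\epsilon$. Then $e_i-h_i$ is orthogonal to $\ker X$, so it equals $X^Tb_i$ for some $b_i\in\mathbb R^n$. If $B$ has columns $b_i$, then every entry of $B^TX-\mathrm{Id}$ is at most $\epsilon$ in magnitude.

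Divide each row of $B^TX$ by its diagonal entry. The result has rank at most $n$, unit diagonal, and off-diagonal entries at most $2\epsilon$ in magnitude. Apply Lemma 16 with $\eta=\max\{2\epsilon,1/\sqrt p\}$. If $\eta=2\epsilon$, we get $n\ge c(k/A)^2\log p/\log(k/A)$. Otherwise we get $n\ge cp$. ∎

**Proof of Corollary 5.** The lower bound follows from Theorem 3(b), since $p\ge k$; for $k<CA$ it is trivial.

For the upper bound, the identity design gives $n=p$. DeVore (2007) constructs, for every prime $q>b$, a $q^2\times q^{b+1}$ matrix with unit columns whose pairwise inner products lie in $[0,b/q]$. Choose a prime $q\in[4kb,8kb]$ and keep $p$ columns. Lemma 6(ii) gives exact selection with $n\le64b^2k^2$. ∎

## 4 The sharp bound for Gaussian designs

For Gaussian designs we construct a hidden vector directly. The factor $\log(p/k)$ comes from choosing the columns most correlated with a fixed direction.

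**Proof of Theorem 4.** Let $r$ be the integer on the right side of the theorem, and assume $r\ge1$. Put $R=2r$ and $m=\lfloor k/2\rfloor$. For small $c$, we have $R\le k/2$. By Lemma 7, it suffices to show the following.

> (†) With probability at least $0.9$, some $k$-sparse hidden vector has $R$ entries of magnitude greater than $A$.

*The vector.* Let $I=[R]$ and $a=\sum_{i\in I}x_i$. For $l\notin I$, write
$$x_l=\gamma_l\,\frac{a}{\|a\|_2}+z_l,\qquad z_l\perp a .$$
Given $a$, all the $\gamma_l$ and $z_l$ are independent. Here $\gamma_l\sim N(0,1/n)$ and $z_l\sim N(0,P/n)$, where $P$ is the projection onto $a^\perp$.

Let $S$ consist of the $m$ indices outside $I$ with the largest $|\gamma_l|$. Put $\sigma_l=\operatorname{sign}\gamma_l$ and $\Gamma=\sum_{l\in S}|\gamma_l|$. Define $v$ to equal $\sigma_l$ for $l\in S$, to equal $-\Gamma/\|a\|_2$ on $I$, and to vanish elsewhere. Then $v$ is $k$-sparse. The components along $a$ cancel, so
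$$Xv=z,\qquad\text{where } z=\sum_{l\in S}\sigma_lz_l .$$
Given $a$ and $\gamma$, the terms of this sum are independent $N(0,P/n)$ vectors.

*The entries on $I$ are large.* By Markov's inequality, $\|a\|_2^2\le40R$ except with probability $1/40$.

Choose $m$ disjoint groups of $q=\lfloor p/k\rfloor\ge2$ indices outside $I$. For a small absolute constant $c'$, the largest $|\gamma_l|$ in a group is at least $c'\sqrt{\log q/n}$ with probability at least $79/80$. By Markov's inequality, this holds in at least half of the groups except with probability $1/40$. The quantity $\Gamma$ is at least the sum of the group maxima. On these two events, for an absolute constant $c''>0$,
$$|v_i|\ge c''k\sqrt{\frac{\log(p/k)}{Rn}}\qquad\text{for all } i\in I. \tag{4}$$

*The correlations are small.* Condition on $a$, $\gamma$, and $z$. We claim that each $\langle x_j,z\rangle$ is Gaussian, with mean at most $\|z\|_2^2/m$ in magnitude and variance at most $\|z\|_2^2/n$. We use the fact that the deviations of i.i.d. Gaussian vectors from their average are independent of their sum.

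- If $j\in I$, then $\langle x_j,z\rangle=\langle x_j-a/R,\,z\rangle$.
- If $j\in S$, then $\sigma_j\langle x_j,z\rangle=\|z\|_2^2/m+\langle\sigma_jz_j-z/m,\,z\rangle$.
- Otherwise, $\langle x_j,z\rangle=\langle z_j,z\rangle$.

In each case, the vector paired with $z$ on the right is conditionally a centered Gaussian with covariance at most $\mathrm{Id}/n$. This proves the claim.

By a union bound, except with probability $1/40$,
$$\|Gv\|_\infty\le\frac{\|z\|_2^2}m+\|z\|_2\sqrt{\frac{2\log(80p)}n}.$$
By Markov's inequality, $\|z\|_2^2\le40m$ except with probability $1/40$. On these two events,
$$\|Gv\|_\infty\le C\sqrt{\frac{n+k\log p}n}. \tag{5}$$

Both (4) and (5) hold with probability at least $0.9$. Dividing $v$ by the right side of (5) makes it hidden. Its entries on $I$ then have magnitude at least
$$\frac{c''}C\,k\sqrt{\frac{\log(p/k)}{R(n+k\log p)}}\ \ge\ \frac{c''A}{C\sqrt{2c}},$$
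which exceeds $A$ when $c$ is small. This proves (†). ∎

We now deduce the conjecture of Chen et al. (2026) for both of their problems, allowing randomized algorithms.

**Corollary 17.** *For every $A\ge1$ there are $c_A>0$ and $k_A$ with the following property. Let $X$ be Gaussian, with $k\ge k_A$ and $n\le c_Ak^2\log(p/k)$. There is a random instance, depending on $X$, on which no algorithm outputs $\operatorname{supp}\beta$ with probability above $1/5$. Nor does any algorithm achieve $\|\hat\beta-\beta\|_\infty\le\frac A2\|X^T\xi\|_\infty$ with probability above $1/5$.*

*Proof.* Since $p\ge2k$, we have $k\log(p/k)/\log p\ge k\log2/\log(2k)$, which tends to infinity with $k$. So for suitable $c_A$ and $k_A$, statement (†) applies with signal strength $10A$ and $R\ge10$. With probability at least $0.9$, it gives a $k$-sparse hidden vector $v$ and distinct indices $i_1,\dots,i_{10}$ with $|v_{i_h}|>10A$.

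Put $\theta_{i_h}=-\frac h{10}v_{i_h}$. Put $\theta_j=A+1+|v_j|$ on the rest of $\operatorname{supp}v$, and $\theta_j=0$ elsewhere. The ten pairs
$$\Big(\theta+\tfrac h{10}v,\ -\tfrac h{10}Xv\Big),\qquad h=1,\dots,10,$$
are instances with the same observation $X\theta$. The $h$-th signal has support $\operatorname{supp}v\setminus\{i_h\}$, and any two of the signals are more than $A$ apart in $\ell_\infty$.

For either task, an output can therefore succeed on at most one of these instances. Choose one uniformly at random, and choose any instance if $v$ does not exist. The success probability is at most $0.1+0.1$. ∎

## 5 False discoveries without noise

Adversarial noise is a strong requirement. However, the usual deterministic error bounds already cover it, and this limits what a procedure can do even when no noise is present.

Call a map $\hat\theta:\mathbb R^n\to\mathbb R^p$ **$(s,K)$-stable** if
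$$\big\|\big(\hat\theta(X\theta+\xi)-\theta\big)_I\big\|_2\le K\sqrt s$$
whenever $\theta$ is supported on a set $I$ of size $s$ and $\|X^T\xi\|_\infty\le1$.

**Theorem 18.** *Let $X$ be normalized with $p\ge2n$. Let $K\ge1$, and let $s$ be an integer with $1\le s\le c\min\{k^2/(K^2n),\,k/K\}$. There is a vector $\beta$ with exactly $k$ nonzero entries such that, for every $(s,K)$-stable $\hat\theta$, the vector $\hat\theta(X\beta)$ has at least $3s/4$ nonzero entries outside $\operatorname{supp}\beta$.*

*Proof.* Proposition 15 with $A=2K$ gives a $k$-sparse hidden vector $v$ and a set $I$ of size $s$ on which $|v_i|>2K$. Shrink $v$ slightly so that $\|Gv\|_\infty<1$ while these inequalities still hold. Then add tiny entries until $v$ has exactly $k$ nonzero entries outside $I$. This is possible because $p\ge2k$, and $v$ remains hidden.

Let $\beta=v_I-v$, which vanishes on $I$. Then $X\beta=Xv_I-Xv$ is also an observation of the $s$-sparse signal $v_I$ with admissible noise. Stability gives
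$$\big\|\big(\hat\theta(X\beta)-v\big)_I\big\|_2^2\le K^2s .$$
Each $i\in I$ with $\hat\theta(X\beta)_i=0$ contributes more than $4K^2$ to the left side. So there are at most $s/4$ such indices. ∎

Say that $X$ has **restricted eigenvalue** $\kappa>0$ if $\|X\Delta\|_2^2\ge\kappa\|\Delta_I\|_2^2$ whenever $|I|\le k$ and $\|\Delta_{I^c}\|_1\le3\|\Delta_I\|_1$ (Bickel et al., 2009).

**Corollary 19.** *Let $X$ be normalized with $p\ge2n$.*

*(i) If $X$ has restricted eigenvalue $\kappa$, then for every positive penalty level, the Lasso selects at least $\lfloor c\kappa^2k^2/n\rfloor$ false variables on some noiseless $k$-sparse signal.*

*(ii) If $\delta_k\le1/3$, then orthogonal matching pursuit needs at least $k+\lfloor ck^2/n\rfloor$ iterations to recover some noiseless $k$-sparse signal.*

*Proof.* Either hypothesis forces $n\ge k$, so the minimum in Theorem 18 is its first term.

For (i), rescaling the signal lets us assume that the Lasso minimizes $\frac12\|y-X\theta'\|_2^2+2\|\theta'\|_1$. Let $y=X\theta+\xi$ as in the definition of stability, with $s\le k$, and put $\Delta=\hat\theta-\theta$. Comparing the objective at $\hat\theta$ and at $\theta$ gives
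$$\tfrac12\|X\Delta\|_2^2\le3\|\Delta_I\|_1-\|\Delta_{I^c}\|_1 .$$
So the restricted eigenvalue condition applies to $\Delta$, and $\kappa\|\Delta_I\|_2^2\le6\sqrt s\,\|\Delta_I\|_2$. The Lasso is thus $(s,6/\kappa)$-stable. Apply Theorem 18 with the largest allowed $s$.

For (ii), Zhang (2011) shows that if $\delta_{31s}\le1/3$, then after $30s$ iterations the estimate satisfies $\|\hat\theta-\theta\|_2\le C\sqrt s\,\|X^T\xi\|_\infty$, for every $s$-sparse $\theta$ and every $\xi$. Apply Theorem 18 with $s=\lfloor c'k^2/n\rfloor$, where $c'$ is small enough that the theorem applies and $31s\le k$. The algorithm selects at least $3s/4$ false columns. To recover $\beta$, it must also select all $k$ true columns. ∎

Su et al. (2017) showed that the Lasso makes early false discoveries on Gaussian designs with random signals, when $k$, $n$, and $p$ are proportional. Part (i) is a worst-case counterpart for every design with a restricted eigenvalue. Part (ii) complements the bound of Wang and Shim (2016), who show that $\lceil2.8k\rceil$ iterations suffice when the isometry constant is small.

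## 6 Discussion

Under adaptive noise, about $k^2/n$ variables must be misselected from an underdetermined design, whatever the design and whatever the estimator. The count is sharp up to constants for Gaussian designs with $n\ge Ck\log p$. The number of measurements needed for exact selection is sharp over all designs when $p$ is polynomial in $k$. We did not try to optimize the constants.

Three questions remain. First, when errors are allowed, a factor $\log(p/k)$ separates Theorem 3(a) from Theorem 2. Algebraic designs remove this factor for exact selection with polynomial $p$, and we do not know whether any design does so for many errors. Second, for superpolynomial $p$, exact selection inherits the gap between Alon's rank bound and the known constructions of incoherent matrices. Third, Corollary 19 assumes a well-conditioned design. We have not shown that an ill-conditioned design must cause as many false discoveries on noiseless data.
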